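# Which Feature Spaces Can Be Learned Safely? A Classification of Linear Bandits with Instantaneous Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Square-root regret under instantaneous hard constraints is known for star-convex feature spaces, and for non-convex ones under local assumptions on the unknown optimal action. We ask which feature spaces need no assumption on the instance, and answer this for every compact feature space in $\mathbb R^d$ and any number $m$ of constraints. Each space has a geometrically defined critical threshold $\tau_m^*$. If the safety threshold $\tau$ is below $\tau_m^*$, the minimax regret is linear. If it is above, the regret is $\tilde{\mathcal O}\big(d\sqrt T/(\tau-\tau_m^*)\big)$ plus a term polylogarithmic in $T$, and this leading term cannot be improved in general. Intermediate exponents occur only at $\tau=\tau_m^*$, where all of them are possible. Star-convexity is necessary for $\tau_m^*=0$ exactly when $m\ge d$. Normalized features are learnable at every threshold and from every initial action exactly when their convex hull has no face of dimension $1,\dots,m$. For smooth normalized features of a $k$-dimensional action, this forces $d\le k(k+3)/2$, and quadratic features attain equality.

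## 1 Introduction

In a linear bandit with instantaneous hard constraints, the reward and the costs of an action are unknown linear functions of its feature vector, and every action played must have cost at most $\tau$. The usual analysis assumes that the feature space $\mathcal F$ is star-convex about a known safe action. An action that cannot yet be certified as safe is scaled down until it can be, which gives regret $\tilde{\mathcal O}(d\sqrt T/\tau)$ (Pacchiano et al., 2024; Hutchinson et al., 2024).

The paper *Provably Efficient Linear Bandits with Instantaneous Constraints in Non-Convex Feature Spaces*, cited below as NCS, shows that such methods can stall without star-convexity. It calls this failure **non-convexity bias** and repairs it under a Local Point Assumption with two parts. Every feature direction must contain a short safe action of length at least $\epsilon$. The optimal action must either have slack $\iota$ or end a short radial segment of $\mathcal F$.

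The second part concerns the unknown instance, so the learner cannot check it. The first part excludes many curved spaces: on a sphere, a ray from the initial action contains at most one other action. This suggests a question about $\mathcal F$ alone. **Which feature spaces can be learned safely on every instance, and at what rate?**

One might expect a range of rates, since the optimal value can depend on the threshold in a very irregular way. We show instead that there are just two obstructions, and that each forces linear regret. Above the last threshold at which either occurs, the rate is $\sqrt T$.

**Our contribution.**

**1.** We classify all compact feature spaces, with no convexity, margin or exploration assumption (Theorems 1 and 2). In particular, *sublinear minimax regret at one threshold implies $\tilde{\mathcal O}(\sqrt T)$ regret at every larger threshold.*

**2.** We identify the condition that replaces star-convexity (Theorem 3). It becomes strictly stronger with each added constraint and equals star-convexity at $m=d$.

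**3.** For normalized features we obtain a criterion in terms of faces, and a sharp limit on the dimension of smooth feature maps (Theorem 4). With one constraint, spheres and rank-one matrices admit the same $\tilde{\mathcal O}(d\sqrt T/\tau)$ regret as star-convex sets. Neither earlier assumption covers them.

**4.** We show that the factor $d/(\tau-\tau_m^*)$ is needed, and that every exponent in $(1/2,1)$ occurs at a critical threshold (Theorem 5).

**Related works.** Amani et al. (2019) studied convex action sets using an initial exploration phase. Moradipari et al. (2021) and Pacchiano et al. (2021, 2024) combined a pessimistic safe set with an inflated bonus. Our algorithm uses both ideas. Roknilamouki et al. (2025) treat linear MDPs under a version of the Local Point Assumption, with an additive $1/(\epsilon^2\iota^2)$ term. These works give sufficient conditions, and their lower bounds concern particular hard spaces. We know of no earlier classification of feature spaces for this problem.

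The closest analogue is the classification of partial monitoring games (Bartók et al., 2014), which has a $T^{2/3}$ class. Our second obstruction is a linear counterpart of the reachability limit of Sui et al. (2015). The geometry draws on the two-piece property (Banchoff, 1971), the extreme-point argument of Dubins (1962), and Kuiper's dimension bound for tight immersions (see Cecil & Ryan, 1985).

## 2 Problem Formulation

We identify each action with its feature vector in a known set $\mathcal F\subset\mathbb R^d$.

**Notations.** We fix an arbitrary norm $\|\cdot\|$ on $\mathbb R^d$ and let $B$ be the unit ball of its dual norm. The Euclidean norm is $\|\cdot\|_2$, and $\|x\|_A=\sqrt{x^\top Ax}$.

**Assumption 1** *(Linear bandits). The set $\mathcal F$ is compact, spans $\mathbb R^d$, and satisfies $\|x\|\le1$ for all $x\in\mathcal F$. An instance is any $(\theta,\gamma)=(\theta,\gamma_1,\dots,\gamma_m)\in B^{m+1}$. Its reward and cost are*
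$$r(x)=\langle\theta,x\rangle,\qquad c(x)=\max_{i\le m}\langle\gamma_i,x\rangle .$$

**Assumption 2** *(Initial safe action). $0\in\mathcal F$.*

Both assumptions are in force throughout. In round $t$ the learner plays $x_t\in\mathcal F$. It observes $r(x_t)$ and each $\langle\gamma_i,x_t\rangle$, with independent standard Gaussian noise.

**Instantaneous hard constraint.** The threshold $\tau\in(0,1]$ is known. A possibly randomized policy is *$\delta$-safe* if, on every instance, with probability at least $1-\delta$ it satisfies $c(x_t)\le\tau$ for all $t\le T$.

**Performance metric.** For $s>0$ let
$$V(s)=\max\{r(x):x\in\mathcal F,\ c(x)\le s\},\qquad V(s-)=\sup\{r(x):x\in\mathcal F,\ c(x)<s\}.$$
Both lie in $[0,1]$. We set $\mathrm{Regret}(T)=\sum_{t\le T}(V(\tau)-r(x_t))$. The minimax regret $R_T(\tau)$ is the infimum, over $(1/T)$-safe policies, of the worst-case expected regret.

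**Remark 1.** Take $m=1$ and $B=\{g:\|g\|_2\le\sqrt d,\ |\langle g,x\rangle|\le1\text{ on }\mathcal F\}$. This class contains the instances of NCS at unit noise level, so our upper bounds apply to them. NCS also takes rewards and costs to be nonnegative. Like Hutchinson et al. (2024), we allow both signs, and our lower bounds refer to this symmetric class.

## 3 Non-Convex Feature Spaces

The first obstruction is a good action on the constraint boundary that has no strictly safe substitute.

**Definition 1** *(Cliff). $\mathcal F$ has a cliff at level $s>0$ if $V(s)>V(s-)$ for some instance. For $a\ge0$, let $J(a)$ be the supremum of $V(s)-V(s-)$ over all instances and all $s>a$.*

The second is a subspace that the learner cannot leave, even if it knows the costs exactly on that subspace.

**Definition 2** *(Blind subspace). For a linear subspace $L$ and $\gamma\in B^m$, let $G$ be the set of $g\in B$ that agree on $L$ with some $\gamma_i$. Let $U(x)=\max_{g\in G}\langle g,x\rangle$. We call $L$ blind at level $s>0$ if, for some $\gamma$:*

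1. *some $y\in\mathcal F\setminus L$ has $c(y)<s$, and*
2. *every $x\in\mathcal F\setminus L$ has $U(x)\ge s$.*

**Definition 3** *(Critical threshold). $\tau_m^*=\tau_m^*(\mathcal F)\in[0,1]$ is the supremum of the levels at which $\mathcal F$ has a cliff or a blind subspace. It is $0$ if there are none.*

The critical threshold depends only on $\mathcal F$, $B$ and $m$, all of which the learner knows. The absence of cliffs will turn out to be equivalent to the following property.

**Definition 4** *(Wedge property). An $m$-wedge is a set defined by $m+1$ non-strict linear inequalities. $\mathcal F$ has the $m$-wedge property if every $m$-wedge that contains a point $\alpha x$, with $x\in\mathcal F$ and $\alpha\in[0,1]$, also contains a point of $\mathcal F$.*

**Comparison with star-convexity.** Star-convexity requires $\alpha x$ itself to be an action. The wedge property only requires an action that is at least as good as $\alpha x$ for the reward and for each cost. That action may be far from $\alpha x$ and may depend on the unknown instance, so the learner cannot find it by rescaling.

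## 4 Our Approach

By John's theorem we may choose coordinates in which $\|x\|_2\le\|x\|\le\sqrt d\,\|x\|_2$. Then $\|x\|_2\le1$ on $\mathcal F$ and $\|g\|_2\le\sqrt d$ on $B$. Put
$$\beta=\sqrt{d\log(1+T)+2\log\tfrac{m+1}{\delta}}+\sqrt d,\qquad W=8\beta^2d\log(1+T)=\tilde{\mathcal O}(d^2).$$

---

**Algorithm 1** Safe linear UCB with a resolution test

**Require:** $\tau$, $\delta$, bonus weight $K\ge0$, resolution $\eta\in(0,\infty]$.

For $t=1,\dots,T$:

1. Compute $\Lambda_t=I+\sum_{k<t}x_kx_k^\top$ and the corresponding ridge estimates $\hat\theta_t,\hat\gamma_{t,i}$. Let $w_t(x)=2\beta\|x\|_{\Lambda_t^{-1}}$.
2. Let $C_{t,i}=\{g\in B:\|g-\hat\gamma_{t,i}\|_{\Lambda_t}\le\beta\}$, or $C_{t,i}=B$ if this set is empty.
3. Let $S_t=\{x\in\mathcal F:\langle g,x\rangle\le\tau\text{ for all }g\in\bigcup_iC_{t,i}\}$.
4. If some $x\in S_t$ has $w_t(x)\ge\eta$, play such an $x$.
5. Otherwise play a maximizer of $\langle\hat\theta_t,x\rangle+(K+\frac12)w_t(x)$ over $S_t$.

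---

**Safe-set estimation.** A *belief* is a tuple $C=(C_1,\dots,C_m)$ of nonempty compact subsets of $B$. Define
$$u_C(x)=\max_i\max_{g\in C_i}\langle g,x\rangle,\qquad w_C(x)=\max_i\max_{g,g'\in C_i}\langle g-g',x\rangle .$$
An action $x\in\mathcal F$ is *certified* if $u_C(x)\le\tau$. We write $\gamma\in C$ when $\gamma_i\in C_i$ for all $i$. In that case
$$c\le u_C\le c+w_C. \tag{1}$$

**Choice of resolution.** Line 4 is meant to certify all actions that have a fixed amount of slack.

**Definition 5.** *Let $0<\kappa\le\tau$. A number $\eta>0$ is a resolution for $(\tau,\kappa)$ if the following holds for every belief $C$ and every $\gamma\in C$. Whenever $w_C<\eta$ on all certified actions, every $y\in\mathcal F$ with $c(y)\le\tau-\kappa/2$ is certified.*

## 5 Analysis

### 5.1 Main Results

**Theorem 1** *(Classification). For every $\mathcal F$ and $m$:*

*(a) If $\tau<\tau_m^*$, then $\liminf_{T}R_T(\tau)/T>0$.*

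*(b) If $\tau>\tau_m^*$, there is an $\eta>0$, independent of $T$, such that, with $\delta=1/T$,*
$$R_T(\tau)\le\Big(1+\frac4{\tau-\tau_m^*}\Big)\sqrt{WT}+\frac{2W}{\eta^2}+2 .$$

Part (b) follows from a finite-time bound that also allows small cliffs.

**Theorem 2** *(Finite-time bound). Let $0<\kappa\le\tau$, let $\eta$ be a resolution for $(\tau,\kappa)$, and let $K\ge4/\kappa$. With probability at least $1-\delta$, Algorithm 1 plays only safe actions and*
$$\mathrm{Regret}(T)\le(K+1)\sqrt{WT}+\frac{2W}{\eta^2}+\frac{4J(\tau-\kappa)}{\kappa}\,T .$$

**Remark 2.** The learner need not compute $\tau_m^*$ or $\eta$. For any fixed $\tau>\tau_m^*$, the choices $K=\log T$ and $\eta=T^{-1/4}$ satisfy the hypotheses with $\kappa=\tau-\tau_m^*$ once $T$ is large. They give regret $\tilde{\mathcal O}(\sqrt T)$.

**Theorem 3** *(What replaces star-convexity).*

*(a) $\mathcal F$ has no cliff at any level if and only if it has the $m$-wedge property. If the actions in every neighborhood of $0$ span $\mathbb R^d$, this is also equivalent to $\tau_m^*=0$.*

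*(b) For $m\ge d$, $\tau_m^*=0$ if and only if $\mathcal F$ is star-convex about $0$.*

*(c) For each $1\le m<d$, some $\mathcal F\subset\mathbb R^d$ has $\tau_m^*=0<\tau_{m+1}^*$.*

**Comparison with Theorem 1 of NCS.** That theorem gives regret $\tilde{\mathcal O}\big(d\sqrt T(\tau+\iota)/(\epsilon\tau\iota)\big)$ on instances that satisfy both parts of the Local Point Assumption. Suppose only the $\epsilon$-part holds. If $\mathcal F$ has the wedge property, Theorem 2 and Lemma 2(b) below give
$$\tilde{\mathcal O}\Big(\frac{d\sqrt T}{\tau}+\frac{d^2}{\epsilon^2\tau^2}\Big)$$
on *every* instance. If it does not, the minimax regret is linear at all small thresholds, so a restriction on the instance, such as theirs, is unavoidable there.

Next let $X$ be a compact subset of a Euclidean sphere, with affine hull $\mathbb R^d$. This covers any compact set of unit-length features, with $d\ge1$ its affine dimension. Call $X$ *$m$-learnable* if $\tau_m^*(X-x_0)=0$ for every initial action $x_0\in X$. The next result holds for any norm that satisfies Assumption 1.

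**Theorem 4** *(Normalized features).*

*(a) $X$ is $m$-learnable if and only if $\operatorname{conv}X$ has no face of dimension $1,\dots,m$. Here $\operatorname{conv}X$ counts as a face of itself.*

*(b) Suppose $X$ is $m$-learnable and coincides with a $k$-dimensional $C^2$ submanifold near one of its points. Then $d\le k(k+3)/2$.*

**Theorem 5** *(Sharpness). Use the norm $\|\cdot\|_\infty$.*

*(a) For every $d\ge3$ and $a\in(0,\frac18]$, there is a space with $\tau_m^*=a$ for all $m$ such that*
$$R_T(\tau)\ge\frac{(d-2)\sqrt T}{16(\tau-a)}-2\qquad\text{whenever }0<\tau-a\le\tfrac1{16}\text{ and }T\ge\frac{d^2}{(\tau-a)^2}.$$

*(b) Let $m=1$. For every $p>1$, there is a plane curve with $\tau_1^*=\frac12$ and $R_T(\frac12)=\tilde\Theta(T^{1-1/(2p)})$.*

### 5.2 Non-Convexity Bias Revisited

An inflated bonus works when some certified action $z$ satisfies
$$V(\tau)-r(z)\le K\,w_C(z). \tag{2}$$
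In a star-convex space, $z$ is a multiple of the optimal action. Non-convexity bias arises when no such $z$ exists.

Continuity of $V$ on one instance gives no rate, and it does not give (2). The key is that the absence of cliffs is a statement about *all* instances. We apply it to artificial instances whose cost is the tilted function $c-\lambda r$ and whose reward is a *plausible cost vector* from the belief $C$.

As the tilted sublevel set grows toward the optimal action, the largest value of $u_C$ on it cannot jump. So either the optimal action is certified, or that value equals $\tau$ at some action $z$. At this $z$, the uncertainty is at least the slack $\tau-c(z)$. The tilt makes the slack at least $\lambda$ times the reward gap. This gives (2) with $K=1/\lambda$, without using a path in $\mathcal F$.

### 5.3 Outline of Proof for Theorems 1 and 2

**Step 1.** Let $\mathcal E$ be the event that $\|\hat\theta_t-\theta\|_{\Lambda_t}\le\beta$ and $\|\hat\gamma_{t,i}-\gamma_i\|_{\Lambda_t}\le\beta$ for all $t\le T$ and $i\le m$.

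**Lemma 1.** *$\mathbb P(\mathcal E)\ge1-\delta$, and always $\sum_{t\le T}w_t(x_t)^2\le W$.*

On $\mathcal E$ we have $\gamma\in C_t$ and $w_{C_t}\le w_t$. By (1), every action in $S_t$ is then safe.

**Step 2.** The absence of blind subspaces provides a resolution.

**Lemma 2.** *Let $0<\kappa\le\tau$.*

*(a) If no subspace is blind at level $\tau$, a resolution for $(\tau,\kappa)$ exists.*

*(b) Let $P=\{x\in\mathcal F:\|x\|\le\tau\}$. If $\epsilon\mathcal F\subset\operatorname{conv}(P\cup-P)$, then $\epsilon\kappa/2$ is a resolution. The $\epsilon$-part of the Local Point Assumption implies this inclusion.*

*(c) If $\mathcal F\cap\{c\le\tau-\kappa/2\}$ is connected for every $\gamma$, then $\kappa/2$ is a resolution.*

**Step 3.** The absence of large cliffs provides optimism.

**Lemma 3** *(Optimism). Let $0<\kappa\le\tau$ and $\gamma\in C$. Suppose every $y\in\mathcal F$ with $c(y)\le\tau-\kappa/2$ is certified. Then some certified $z$ satisfies*
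$$V(\tau)-r(z)\le\frac4\kappa\big(w_C(z)+J(\tau-\kappa)\big).$$

**Lemma 4.** *Let $b\ge0$. Suppose $\mathcal E$ holds, and that whenever line 5 is used, some $z\in S_t$ has $V(\tau)-r(z)\le Kw_t(z)+b$. Then*
$$\mathrm{Regret}(T)\le(K+1)\sqrt{WT}+2W/\eta^2+bT.$$

On $\mathcal E$, whenever line 5 is used, we have $w_{C_t}<\eta$ on $S_t$. By Definition 5, Lemma 3 applies, and Lemma 4 then proves Theorem 2.

For Theorem 1(b), take $\kappa=\tau-\tau_m^*$, $K=4/\kappa$ and $\delta=1/T$. Then $J(\tau-\kappa)=0$, and Lemma 2(a) supplies $\eta$. The complement of $\mathcal E$ adds at most $2$ to the expected regret.

**Step 4.** Theorem 1(a) follows from Definition 3 and the next lemma.

**Lemma 5.** *$R_T(\tau)\ge J(\tau)T-2$. If a subspace is blind at some level $s>\tau$, then $R_T(\tau)\ge\Delta T-2N$ for constants $\Delta>0$ and $N$ independent of $T$.*

## 6 Examples

The following test covers several natural spaces.

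**Lemma 6.** *Let $a\ge0$. If $\mathcal F\cap\{c\le s\}$ is connected for every $\gamma\in B^m$ and every $s>a$, then $\tau_m^*\le a$.*

When this test holds with $a=0$, apply Theorem 2 with $\kappa=\tau$, $K=4/\tau$ and $\eta=\tau/2$. Since regret never exceeds $2T$,
$$\mathrm{Regret}(T)\le\frac5\tau\sqrt{WT}+\min\Big\{2T,\frac{8W}{\tau^2}\Big\}\le\frac9\tau\sqrt{WT}. \tag{3}$$

**Spheres.** For $d\ge2$, a sphere through $0$ meets each halfspace in a connected set. Hence (3) holds for $m=1$. By Theorem 4, the sphere is $m$-learnable exactly when $m\le d-1$.

**Quadratic features.** Let $X=\{vv^\top:v\in\mathbb R^n,\ \|v\|_2=1\}$ with $n\ge2$. Given a quadratic form, let $e$ be a unit eigenvector for its smallest eigenvalue. Rotating $v$ toward the nearer of $\pm e$ does not increase the form. So halfspace sections of $X$ are connected, and (3) holds for $m=1$ from every initial action. Here $k=n-1$ and $d=k(k+3)/2$, so Theorem 4(b) is sharp.

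The faces of $\operatorname{conv}X$ are the sets of trace-one positive semidefinite matrices with range in a given subspace (Barvinok, 2002, §II.12). Their dimensions are $0,2,5,\dots$, so $X$ is not $2$-learnable. Over $\mathbb C$ the dimensions are $0,3,8,\dots$, so two constraints can be handled and three cannot. These counts parallel the classical hidden convexity of quadratic maps.

**Fourier features.** The curve $(\cos jt,\sin jt)_{j\le n}$ has $k=1$ and $d=2n$. For $n\ge2$, Theorem 4(b) gives an initial action from which the minimax regret is linear at all small thresholds.

**A blind subspace without a cliff.** Take the Euclidean norm, $m=1$ and $d\ge2$. Let $\mathcal F$ be the unit sphere together with its center $0$. A $1$-wedge contains a ray from each of its points, so $\mathcal F$ has the wedge property. Yet $L=\{0\}$ is blind at level $1$. Adding any small ball about $0$ lowers $\tau_1^*$ from $1$ to $0$, although the space remains disconnected.

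## 7 Conclusion

Away from one critical threshold, every compact feature space has either linear minimax regret or regret $\tilde{\mathcal O}(\sqrt T)$. Cliffs and blind subspaces decide which, and the amount of convexity required grows with the number of constraints. Three matters remain open. We do not determine the rate at $\tau=\tau_m^*$ for a general space. The resolution in Lemma 2(a) comes from compactness and is not explicit. Algorithm 1 optimizes over a non-convex set, and we make no claim about its running time.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- S. Amani, M. Alizadeh, C. Thrampoulidis. Linear stochastic bandits under safety constraints. NeurIPS, 2019.
- T. Banchoff. The two-piece property and tight $n$-manifolds-with-boundary in $E^n$. Trans. Amer. Math. Soc., 1971.
- G. Bartók, D. Foster, D. Pál, A. Rakhlin, C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. Math. Oper. Res., 2014.
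- A. Barvinok. *A Course in Convexity.* AMS, 2002.
- T. Cecil, P. Ryan. *Tight and Taut Immersions of Manifolds.* Pitman, 1985.
- L. Dubins. On extreme points of convex sets. J. Math. Anal. Appl., 1962.
- S. Hutchinson, B. Turan, M. Alizadeh. Directional optimism for safe linear bandits. AISTATS, 2024. arXiv:2308.15006.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms.* Cambridge University Press, 2020.
- A. Moradipari, S. Amani, M. Alizadeh, C. Thrampoulidis. Safe linear Thompson sampling with side information. IEEE Trans. Signal Process., 2021.
- NCS. Provably efficient linear bandits with instantaneous constraints in non-convex feature spaces. Manuscript.
- A. Pacchiano, M. Ghavamzadeh, P. Bartlett, H. Jiang. Stochastic bandits with linear constraints. AISTATS, 2021.
- A. Pacchiano, M. Ghavamzadeh, P. Bartlett. Contextual bandits with stage-wise constraints. arXiv:2401.08016, 2024.
- A. Roknilamouki, A. Ghosh, M. Shi, F. Nourzad, E. Ekici, N. Shroff. Provably efficient RL for linear MDPs under instantaneous safety constraints in non-convex feature spaces. ICML, 2025. arXiv:2502.18655.
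- Y. Sui, A. Gotovos, J. Burdick, A. Krause. Safe exploration for optimization with Gaussian processes. ICML, 2015.

**Organization of appendix.** Appendices A–E prove Lemmas 1–6. Appendices F, G and H prove Theorems 3, 4 and 5.

## A Proofs of Lemmas 1 and 4

**Proof of Lemma 1.** We use two results of Abbasi-Yadkori et al. (2011). Their Theorem 2 applies to a parameter of Euclidean norm at most $\sqrt d$ under $1$-sub-Gaussian noise. It states that, with probability at least $1-\delta'$, the $\Lambda_t$-norm of the ridge error is at most
$$\sqrt{\log\det\Lambda_t+2\log(1/\delta')}+\sqrt d\qquad\text{for all }t.$$
Their Lemma 11 states that $\sum_{t\le T}\|x_t\|_{\Lambda_t^{-1}}^2\le2\log\det\Lambda_{T+1}$ when all $\|x_t\|_2\le1$.

Now use $\log\det\Lambda_{T+1}\le d\log(1+T)$ and a union bound with $\delta'=\delta/(m+1)$. $\square$

**Proof of Lemma 4.** By Lemma 1, line 4 selects the action in at most $W/\eta^2$ rounds. Each has regret at most $2$.

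On $\mathcal E$ we have $|\langle\hat\theta_t-\theta,x\rangle|\le w_t(x)/2$. So in every other round,
$$V(\tau)-b\le\langle\hat\theta_t,z\rangle+(K+\tfrac12)w_t(z)\le\langle\hat\theta_t,x_t\rangle+(K+\tfrac12)w_t(x_t)\le r(x_t)+(K+1)w_t(x_t).$$
Sum over these rounds and use $\sum_tw_t(x_t)\le\sqrt{WT}$. $\square$

## B Proof of Lemma 2

**(a)** Suppose no resolution exists. Then for each $n$ there are a belief $C^n$, a parameter $\gamma^n\in C^n$ with cost $c^n$, and $y^n\in\mathcal F$ such that
$$c^n(y^n)\le\tau-\kappa/2,\qquad u_{C^n}(y^n)>\tau,\qquad w_{C^n}<1/n\ \text{ on }\mathcal F\cap\{u_{C^n}\le\tau\}.$$
The nonempty compact subsets of $B$ form a compact space in the Hausdorff metric. Both $u_C(x)$ and $w_C(x)$ are jointly continuous in $(C,x)$. Along a subsequence we obtain limits $C$, $\gamma\in C$ and $y\in\mathcal F$, with $c(y)\le\tau-\kappa/2$ and $u_C(y)\ge\tau$.

Since $w_C$ is a seminorm, $L=\{w_C=0\}$ is a subspace. By (1), $w_C(y)\ge\kappa/2$, so $y\notin L$.

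If $x\in\mathcal F$ has $u_C(x)<\tau$, then $u_{C^n}(x)\le\tau$ for large $n$, and hence $w_C(x)=0$. Thus $u_C\ge\tau$ on $\mathcal F\setminus L$. Every $g\in C_i$ agrees with $\gamma_i$ on $L$, so $U\ge u_C$. Therefore $L$ is blind at level $\tau$, a contradiction.

For (b) and (c), suppose that some $y$ with $c(y)\le\tau-\kappa/2$ is not certified. We must find a certified action whose width is at least the stated resolution.

**(b)** By (1), $w_C(\epsilon y)>\epsilon\kappa/2$. As $w_C$ is a seminorm, some $x\in P$ has $w_C(x)>\epsilon\kappa/2$. This $x$ is certified because $u_C(x)\le\|x\|\le\tau$.

In the setting of Remark 1, the Local Point Assumption provides, for each nonzero $x\in\mathcal F$, an action $\alpha x/\|x\|_2$ with $\epsilon\le\alpha\le\tau/\sqrt d$. This action lies in $P$. Since $\|x\|_2\le1$ in NCS, the point $\epsilon x$ lies between that action and $0$.

**(c)** The connected set $\mathcal F\cap\{c\le\tau-\kappa/2\}$ contains $0$ and $y$, and $u_C(0)=0<\tau<u_C(y)$. So it contains an $x$ with $u_C(x)=\tau$. By (1), $w_C(x)\ge\kappa/2$. $\square$

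## C Optimism

We prove Lemma 3. Write $J=J(\tau-\kappa)$ and $\lambda=\kappa/4$, and let $x^*$ attain $V(\tau)$. The vectors $\tilde\gamma_i=(\gamma_i-\lambda\theta)/(1+\lambda)$ lie in $B$, and their cost function is
$$\tilde c=\frac{c-\lambda r}{1+\lambda}.$$
Set
$$s_0=\tau-\kappa,\qquad s_1=\frac{\tau-\lambda V(\tau)}{1+\lambda}.$$
Since $\tau\le1$ and $V(\tau)\le1$, we have $s_1\ge\tau-2\lambda>s_0\ge0$. Also $\tilde c(x^*)\le s_1$. For $x\in\mathcal F$,
$$\tilde c(x)\le s_0\ \Longrightarrow\ c(x)\le(1+\lambda)s_0+\lambda\le\tau-\kappa/2, \tag{4}$$
$$\tilde c(x)\le s_1\ \Longrightarrow\ \lambda\big(V(\tau)-r(x)\big)\le\tau-c(x). \tag{5}$$

For $s\ge0$ define
$$M(s)=\max\{u_C(x):x\in\mathcal F,\ \tilde c(x)\le s\}.$$
This function is nondecreasing, and it is right-continuous by compactness. By (4) and the hypothesis, $M(s_0)\le\tau$. If $M(s_1)\le\tau$, then $x^*$ is certified and we take $z=x^*$.

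Otherwise let $s=\inf\{s'\in[s_0,s_1]:M(s')>\tau\}$, so that $M(s)\ge\tau$. We claim that some $z\in\mathcal F$ satisfies
$$\tilde c(z)\le s_1\quad\text{and}\quad\tau-J\le u_C(z)\le\tau. \tag{6}$$

*Case 1: $M(s)=\tau$.* Take a maximizer in the definition of $M(s)$.

*Case 2: $M(s)>\tau$.* Then $s>s_0$, and every $x\in\mathcal F$ with $\tilde c(x)<s$ is certified. Choose $g\in\bigcup_iC_i$ and $x'\in\mathcal F$ with $\tilde c(x')\le s$ and $\langle g,x'\rangle>\tau$. The instance $(g,\tilde\gamma)$ has value greater than $\tau$ at level $s>\tau-\kappa$. By the definition of $J$, some $z\in\mathcal F$ has $\tilde c(z)<s$ and $\langle g,z\rangle>\tau-J$. This $z$ satisfies (6).

Combining (5), (6) and (1) gives
$$\lambda\big(V(\tau)-r(z)\big)\le\tau-c(z)\le J+u_C(z)-c(z)\le J+w_C(z).\qquad\square$$

## D Proof of Lemma 5

Fix a $(1/T)$-safe policy. Its regret is always at least $-T$.

**Cliffs.** Take an instance and a level $s>\tau$, and let $D=V(s)-V(s-)\in[0,1]$. Replace $\gamma$ by $(\tau/s)\gamma$. Now $V(\tau)-V(\tau-)=D$, and $(\theta,(1+h)\gamma)$ is an instance for all small $h>0$.

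On that perturbed instance, safety implies the event $A=\{c(x_t)<\tau\text{ for all }t\}$, where $c$ is the cost of $\gamma$. The KL divergence between the two laws of the history is at most $Tmh^2/2$. Letting $h\to0$ in Pinsker's inequality gives $\mathbb P_{\theta,\gamma}(A)\ge1-1/T$.

On $A$ the regret is at least $DT$. So the expected regret is at least $D(T-1)-1\ge DT-2$. Take the supremum over $D$.

**Blind subspaces.** Let $L,\gamma,y,G$ be as in Definition 2, at level $s>\tau$. Since $c(y)<s$, there is a $\rho\in(\tau/s,1]$ with $\rho c(y)\le\tau$. Choose a finite net $g_1,\dots,g_N\in G$ of $G$, with dual-norm radius less than $s-\tau/\rho$. Every $x\in\mathcal F\setminus L$ then has $\rho\langle g_j,x\rangle>\tau$ for some $j$.

Choose $\theta\in B$ that vanishes on $L$ and has $\Delta=\langle\theta,y\rangle>0$. Let $I$ be the instance $(\theta,\rho\gamma)$. Obtain $I_j$ from $I$ by replacing $\rho\gamma_i$ with $\rho g_j$, for an index $i$ such that $\gamma_i$ and $g_j$ agree on $L$.

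Let $A_j$ be the event that an action outside $L$ is played and that the first such action $x$ has $\rho\langle g_j,x\rangle>\tau$. The observations before that action have the same law under $I$ and $I_j$. Hence $\mathbb P_I(A_j)=\mathbb P_{I_j}(A_j)\le1/T$.

Under $I$, the policy therefore stays in $L$ with probability at least $1-N/T$. It then earns zero reward, while $y$ is safe. Its expected regret is at least $\Delta T-2N$. $\square$

## E Proof of Lemma 6

Suppose there is a cliff at level $s>a$. Let $x$ attain $V(s)$, and choose $v$ with $V(s-)<v<r(x)$. Note that $v>0$. For small $\lambda>0$, the level $\tilde s=(s-\lambda r(x))/(1+\lambda)$ exceeds $a$. The set
$$\mathcal F\cap\{(c-\lambda r)/(1+\lambda)\le\tilde s\}$$
is then connected and contains $0$ and $x$. So it contains a $y$ with $r(y)=v$. But $c(y)\le s-\lambda(r(x)-v)<s$, which contradicts $v>V(s-)$.

Suppose next that $L$ is blind at level $s>a$, with witnesses $\gamma$ and $y$. Choose $s'$ with $\max\{a,c(y)\}<s'<s$. The set $D=\mathcal F\cap\{c\le s'\}$ is connected and contains $0$ and $y$.

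If $g\in B$ agrees with $\gamma_i$ on $L$, then $\langle g-\gamma_i,x\rangle\le2\operatorname{dist}(x,L)$. Thus every $x\in D\setminus L$ has
$$2\operatorname{dist}(x,L)\ge U(x)-c(x)\ge s-s'.$$
So $D\cap L$ and $D\setminus L$ are nonempty and at positive distance from each other, a contradiction. $\square$

## F Proof of Theorem 3

When constructing a cliff we may ignore the norm bounds. Multiplying the reward, all costs and the level by a small positive constant restores them.

**(a)** Assume the wedge property, and let $x$ attain $V(s)$. For $\alpha\in(0,1)$, the $m$-wedge $\{c\le\alpha s,\ r\ge\alpha V(s)\}$ contains $\alpha x$. Hence $V(\alpha s)\ge\alpha V(s)$. Letting $\alpha\to1$ shows that there is no cliff.

Conversely, suppose an $m$-wedge contains $z=\alpha x$ and misses $\mathcal F$. After shrinking it, we may write it as
$$\{y:\ell_j(y)\le\ell_j(z),\ j=0,\dots,m\}$$
with each $\ell_j$ linear. It misses $0$, so some $\ell_j(z)<0$, say for $j=0$. Put
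$$r=-\ell_0,\qquad v=r(z)>0,\qquad f=\max_{1\le i\le m}\Big(\ell_i-\frac{\ell_i(z)}v\,r\Big).$$
Consider the compact sets $A=\mathcal F\cap\{r\ge v\}$ and $A_0=\mathcal F\cap\{r=v\}$. We have $x\in A$ and $f(x)=0$. Because the wedge misses $\mathcal F$, we also have $f>0$ on $A_0$.

Let $\mu=\min_Af/r\le0$. The function $f-\mu r$ has minimum $0$ on $A$. It is bounded below by a positive constant on $A_0$, if that set is nonempty.

For $\lambda>0$ put $c=f-\mu r+\lambda r$, which is a maximum of $m$ linear functions. Its minimum $s$ on $A$ satisfies $\lambda v\le s\le\lambda\max_Ar$. For small $\lambda$, this minimum is therefore not attained on $A_0$, so $V(s)>v$. Every action with $c<s$ lies outside $A$, so $V(s-)\le v$. This is a cliff.

Finally, suppose the actions in every neighborhood of $0$ span $\mathbb R^d$. For any proper subspace $L$ and any $s>0$, some $x\in\mathcal F\setminus L$ has $U(x)\le\|x\|<s$. So no subspace is blind.

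**(b)** If $\mathcal F$ is star-convex, so is each $\mathcal F\cap\{c\le s\}$, and Lemma 6 gives $\tau_m^*=0$. Otherwise some $\alpha x$ lies outside the closed set $\mathcal F$. A small simplex around it misses $\mathcal F$ and is an $m$-wedge for every $m\ge d$. Part (a) gives a cliff.

**(c)** Let $S\subset\mathbb R^{m+1}$ be a sphere through $0$, and let $\mathcal F=S\times[0,1]^{d-m-1}$, scaled into the unit ball. The actions in every neighborhood of $0$ span $\mathbb R^d$.

Suppose an $m$-wedge contains $\alpha x=(z,y)$. Then $z$ lies in the ball bounded by $S$. Choose a nonzero direction in $\mathbb R^{m+1}\times\{0\}$ on which $m$ of the wedge's functionals vanish. Choose its sign so that the remaining functional is nonpositive on it. The ray from $(z,y)$ in this direction stays in the wedge and meets $\mathcal F$. By (a), $\tau_m^*=0$.

Now take a small simplex around the center of $S$. Its product with $\mathbb R^{d-m-1}$ is an $(m+1)$-wedge that misses $\mathcal F$. It contains $x/2$, where $x$ is the antipode of $0$ on $S\times\{0\}$. Hence $\tau_{m+1}^*>0$. $\square$

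## G Proof of Theorem 4

Let $Q=\operatorname{conv}X$. Since $X$ lies on a sphere, it is exactly the set of extreme points of $Q$.

**(a), sufficiency.** Suppose $Q$ has no face of dimension $1,\dots,m$. Let $H$ be defined by at most $m$ non-strict linear inequalities. We claim that every extreme point $z$ of $Q\cap H$ lies in $X$.

The point $z$ lies in the relative interior of some face of $Q$. If that face had dimension greater than $m$, all the functionals defining $H$ would vanish on a nonzero direction parallel to it. Then $z$ would not be extreme in $Q\cap H$. So the face is a single point, which proves the claim.

Translate any $x_0\in X$ to $0$. Suppose an $m$-wedge meets $Q$. Minimize its first functional over the points of $Q$ that satisfy its other $m$ inequalities. The minimum is attained at an extreme point, which lies in $X$ and in the wedge. Thus $X$ has the $m$-wedge property.

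Let $o$ be the center of the sphere, so that $\|x\|_2^2=2\langle o,x\rangle$ on $X$. For $t>0$, the cap $Q\cap\{\langle o,\cdot\rangle\le t\}$ contains a small multiple of $Q$, so its extreme points span $\mathbb R^d$. By the claim they lie in $X$, and they satisfy $\|x\|_2^2\le2t$. Theorem 3(a) gives $\tau_m^*=0$.

**(a), necessity.** Let $\Phi$ be a face of dimension $k\in[1,m]$. Take two distinct extreme points of $\Phi$, translate one to $0$, and call the other $x$. The point $z=x/2$ lies strictly inside the sphere. Choose $\rho>0$ so that its Euclidean distance from $X$ exceeds $2\rho$.

Let $N=\operatorname{span}\Phi$, and let $\pi$ be the orthogonal projection onto $N^\perp$. Then $0$ is an extreme point of $\pi Q$. Indeed, if $y,y'\in Q$ and $\pi(y+y')=0$, then $(y+y')/2\in Q\cap N=\Phi$, which forces $y,y'\in\Phi$.

The compact set $D=\{y\in X:\|\pi y\|_2\ge\rho\}$ therefore satisfies $0\notin\operatorname{conv}\pi D$. By separation, some linear $h$ vanishes on $N$ and is positive on $D$. If $D$ is empty, take $h=0$. Scale $h$ so that $|h|\le\rho$ on $X$.

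The facets of a small simplex around $0$ in $N$ give linear functions $\ell_0,\dots,\ell_k$ with $\max_j\ell_j(y)\ge\|y-\pi y\|_2$ for all $y$. Consider the $k$-wedge
$$\{y:\ell_j(y-z)+h(y)\le0,\ j=0,\dots,k\},$$
which contains $z$. Any $y\in X$ in this wedge would satisfy
$$\|y-z-\pi y\|_2\le-h(y)\le\rho.$$
Then $h(y)\le0$, so $y\notin D$ and $\|\pi y\|_2<\rho$. This gives $\|y-z\|_2<2\rho$, which is impossible. The $m$-wedge property fails, and Theorem 3(a) gives a cliff.

**(b)** We adapt Kuiper's argument. Let $\psi$ be a $C^2$ parametrization of a neighborhood of $x$ in $X$, with $\psi(0)=x$ and injective derivative. On the sphere, $q(y)=\|y-x\|_2^2$ agrees with an affine function.

There are at most $k(k+3)/2$ distinct first and second partial derivatives of $\psi$ at $0$. If $d$ is larger, a nonzero linear $\ell$ vanishes on all of them. Since $X$ affinely spans $\mathbb R^d$, some $x_0\in X$ has $\ell(x_0-x)\ne0$. Multiply $\ell$ by a real constant so that
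$$f(y)=q(y)+\ell(y-x)$$
satisfies $f(x_0)<0$. As $f(\psi(v))=\|D\psi(0)v\|_2^2+o(\|v\|_2^2)$, there is a $\rho>0$ such that $f\ge0$ on $X$ within Euclidean distance $\rho$ of $x$.

Take $x_0$ as the origin. Then $c=f-f(x_0)$ and $r=q(x_0)-q$ agree on $X$ with linear functions. Use $c$ for all $m$ constraints. At level $s=c(x)>0$ we have $V(s)=q(x_0)$ and $V(s-)\le q(x_0)-\rho^2$. This cliff contradicts learnability. $\square$

## H Proof of Theorem 5

### H.1 Part (a)

Let $n=d-2$, and write actions as $(\xi,\zeta,y)\in\mathbb R\times\mathbb R\times\mathbb R^n$. Take
$$\mathcal F=\big([0,a]\times\{0\}\big)\cup\big(\{a\}\times[-1,1]^{d-1}\big).$$
For $s>a$, each set $\mathcal F\cap\{c\le s\}$ consists of the whole segment and a convex part of the cube containing $(a,0,0)$. So it is connected, and $\tau_m^*\le a$ by Lemma 6. The cost $\xi$ and reward $\zeta$ give a cliff at level $a$. Hence $\tau_m^*=a$.

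We apply the standard hypercube argument (Lattimore & Szepesvári, 2020, Chapter 24) to the cost. Put $\lambda=4(\tau-a)\le\frac14$ and $\Delta=1/(2\sqrt T)$. The condition on $T$ gives $n\Delta/\lambda\le\frac18$. For $\sigma\in\{\pm1\}^n$ let
$$r=\zeta,\qquad c_\sigma=(1-2\lambda)\xi+\lambda\zeta+\Delta\sum_j\sigma_jy_j,$$
and set any other constraints to zero. The coefficients of $c_\sigma$ have $\ell_1$-norm at most $1$.

A point of the cube is safe exactly when
$$\zeta\le\tfrac14+2a-\frac\Delta\lambda\sum_j\sigma_jy_j.$$
Thus $V(\tau)=\frac14+2a+n\Delta/\lambda$. Every safe action, including those on the segment, satisfies
$$V(\tau)-r\ge\frac\Delta\lambda\sum_j(1+\sigma_jy_j). \tag{7}$$
For unsafe actions, (7) holds after subtracting $2$ from its right side. A $(1/T)$-safe policy plays at most one unsafe action in expectation.

If $\sigma$ and $\sigma'$ differ only in coordinate $j$, the KL divergence between their histories is at most $T(2\Delta)^2/2=\frac12$. Their total variation distance is then at most $\frac12$, so $|\mathbb E_\sigma y_{t,j}-\mathbb E_{\sigma'}y_{t,j}|\le1$. It follows that the average of $\mathbb E_\sigma[1+\sigma_jy_{t,j}]$ over $\sigma$ is at least $\frac12$.

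Summing (7) over rounds, the average expected regret is at least
$$\frac{\Delta nT}{2\lambda}-2=\frac{n\sqrt T}{16(\tau-a)}-2.\qquad\square$$

### H.2 Part (b)

Let $g(y)=\frac12(1-(1-y)^p)$ and $\mathcal F=\{(g(y),y):y\in[0,1]\}$. We identify actions with $y$. Put $\tau=\frac12$ and $h=T^{-1/2}$.

**Lower bound.** Take reward $y$, and compare the costs $g(y)$ and $(1-h)g(y)+hy$. Under the first cost every action is safe, and the regret of a round is $1-y\ge0$.

Under the second cost, safety implies $(1-y)^p\ge h(2y-1)$. Considering $y\le\frac34$ and $y>\frac34$ separately gives $1-y\ge h^{1/p}/4$.

The two costs differ by at most $h$, so the histories have total variation distance at most $\frac12$. For $T\ge2$, therefore,
$$R_T(\tfrac12)\ge\Big(\frac12-\frac1T\Big)\frac{T^{1-1/(2p)}}4 .$$

**Upper bound.** Write $c(y)=\alpha_1g(y)+\alpha_2y$ with $|\alpha_1|+|\alpha_2|\le1$, and let $y^*$ be optimal. We claim that
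$$\tau-c(z)\ge\tfrac18(y^*-z)^p\qquad\text{for }0\le z<y^*. \tag{8}$$
There are four cases.

- If $\alpha_1\le0$, then $\tau-c$ is concave, equals $\frac12$ at $0$, and is nonnegative at $y^*$. Hence $\tau-c(z)\ge\frac12(y^*-z)$.
- If $\alpha_1>0\ge\alpha_2$, then $\tau-c(z)\ge\tau-g(z)=\frac12(1-z)^p$.
- If both coefficients are positive and their sum is less than $\frac14$, then $\tau-c(z)\ge\frac14$.
- If both are positive and their sum is at least $\frac14$, use $(1-z)^p-(1-y^*)^p\ge(y^*-z)^p$. This gives $\tau-c(z)\ge c(y^*)-c(z)\ge\frac18(y^*-z)^p$.

Each case implies (8).

Now work on $\mathcal E$. If $y^*$ is not certified in round $t$, continuity gives a $z\in(0,y^*)$ with $u_{C_t}(z)=\tau$. Then $\tau-c(z)\le w_t(z)$ by (1). The reward is $p$-Lipschitz in $y$, so (8) yields
$$V(\tau)-r(z)\le8p\,w_t(z)^{1/p}\le8p\big(h^{1/p-1}w_t(z)+h^{1/p}\big).$$
If $y^*$ is certified, the same bound holds with $z=y^*$.

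Apply Lemma 4 with $K=8ph^{1/p-1}$, $b=8ph^{1/p}$, $\eta=\infty$ and $\delta=1/T$. This gives $R_T(\frac12)=\tilde{\mathcal O}(T^{1-1/(2p)})$. The exponent lies strictly between $\frac12$ and $1$, so Theorem 1 forces $\tau_1^*=\frac12$. $\square$
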